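# Modulo counting over finite models: uniformity or one-dimensionality suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform one-dimensional fragment $\mathrm{UF}_1$ of Hella and Kuusisto becomes undecidable when its existential quantifiers are released from either uniformity or one-dimensionality. We show that modulo counting quantifiers need only one of the two restrictions. Our results concern finite models, and ordinary quantifiers remain subject to both restrictions. First, we add uniform modulo quantifiers that leave *any number* of variables free. Finite satisfiability is then NEXPTIME-complete, even with equality and binary moduli. Second, if the uniform formulae are equality-free, we can simultaneously add one-dimensional modulo quantifiers over *arbitrary* combinations of atoms. Finite satisfiability remains decidable. Releasing a modulo quantifier from both restrictions gives undecidability with three variables.

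## 1 Introduction

Much recent work on the decision problem aims to extend two-variable logic $\mathrm{FO}^2$ to relations of higher arity. Hella and Kuusisto [13] proposed the fragment $\mathrm{UF}_1$ for this purpose. It is *one-dimensional*: a block of quantifiers leaves at most one variable free. It is also *uniform*: the non-unary atoms combined under a block all have the same set of variables. They proved $\mathrm{UF}_1$ decidable, and showed that its two-dimensional and non-uniform variants are undecidable. By the inseparability theorem for periodic tilings [12], their reductions also apply to finite satisfiability.

In this paper we show that the need for both restrictions depends on the quantifier. For quantifiers that count modulo an integer, *either one is enough*.

Our first logic, $\mathrm{UM}^=$, has equality and uniform modulo quantifiers of every dimension. For example, it can say that a graph is the boundary, modulo two, of a set of triangles:
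$$\forall x\forall y\,\bigl(E(x,y)\leftrightarrow \exists^{1 \bmod 2}z\;T(x,y,z)\bigr).$$
Such quantifiers can be nested and negated at will. We prove that finite satisfiability is NEXPTIME-complete (Theorem 4.6), as it is for $\mathrm{FO}^2$ [9].

Our second logic, $\mathrm{GM}$, omits equality from uniform formulae, but additionally has non-uniform one-dimensional modulo quantifiers. It can thus also say that every point lies on an odd number of closed walks of length three:
$$\forall x\,\exists^{1 \bmod 2}yz\,\bigl(E(x,y)\wedge E(y,z)\wedge E(z,x)\bigr).$$
We prove that finite satisfiability for $\mathrm{GM}$ is decidable (Theorem 5.4), but give no elementary bound. Both logics contain $\mathrm{UF}_1$, and in both, ordinary quantifiers stay uniform and one-dimensional.

We also prove two limitations. A modulo quantifier that is neither uniform nor one-dimensional leads to undecidability. Moreover, in the presence of equality, Boolean combinations of modulo quantifiers are the only ultimately periodic counting quantifiers that can be used uniformly in every dimension.

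The closest earlier results are the following. Kieroński and Kuusisto [15] proved that $\mathrm{UF}_1$ with equality is NEXPTIME-complete, and undecidable with the usual counting quantifiers. Fiuk and Kieroński [6] allow some alternation inside uniform blocks, but restrict either polarity or the number of variables. Benedikt, Kostylev and Tan [2] proved decidability of $\mathrm{FO}^2$ with ultimately periodic counting. Their logic includes threshold quantifiers, which we do not treat, but has only two variables. Kojelis [17] proved decidability of the fluted fragment with periodic counting. There the number of variables is unbounded, but their order in atoms is fixed. Kolaitis and Kopparty [18] analysed unrestricted modulo quantifiers on random graphs through subgraph counts. We use such counts too, but must prescribe them at every point of a model simultaneously.

## 2 Preliminaries

Vocabularies are relational, and *all models are finite and non-empty*. For a finite set $X$ of variables, an *$X$-atom* is a relational atom whose set of variables is exactly $X$. A *1-type* assigns truth values to all atoms in a single variable, including atoms such as $R(x,x)$. A *fact* is an atom with elements in place of variables. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

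Let $\bar y$ be a non-empty tuple of distinct variables. The formula $\exists^{r\bmod q}\bar y\,\varphi$ says that the number of tuples $\bar y$ satisfying $\varphi$ is congruent to $r$ modulo $q$. Here $q\ge2$ and $0\le r<q$ are written in binary. Different quantifiers may have different moduli.

## 3 The fragments

We define *$X$-formulae* for all finite sets $X$ of variables simultaneously. Below, the variables $\bar y$ lie outside $X$ and differ from $x$.

1. All $X$-atoms, $\top$ and $\bot$ are $X$-formulae. So is every $Y$-formula with $Y\subseteq X$ and $|Y|\le1$. The $X$-formulae are closed under $\neg$ and $\wedge$.
2. If $|X|\le 1$ and $\varphi$ is an $(X\cup\bar y)$-formula, then $\exists\bar y\,\varphi$ is an $X$-formula.
3. For *any* $X$, if $\varphi$ is an $(X\cup\bar y)$-formula, then $\exists^{r\bmod q}\bar y\,\varphi$ is an $X$-formula.
4. If $x,y\in X$, then $x=y$ is an $X$-formula.
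5. Let $\varphi$ be *any* Boolean combination of equalities between the variables $x,\bar y$ and of $Y$-formulae, for various sets $Y$ of these variables. Then $\exists^{r\bmod q}\bar y\,\varphi$ is an $\{x\}$-formula.

The logic $\mathrm{UM}^=$ is generated by rules 1–4, and $\mathrm{GM}$ by rules 1, 2, 3 and 5. Sentences are $\emptyset$-formulae. The *width* of a formula is the largest number of variables $x,\bar y$ in an application of rule 5.

We use uniformity in the strong sense of [16]: a non-unary atom contains all variables of its block. Every $\mathrm{UF}_1$-sentence has an equivalent generated by rules 1 and 2, by [13, Proposition A.1]. Every $\mathrm{FO}^2$-sentence belongs to $\mathrm{UM}^=$.

### 3.1 A normal form

A *uniform congruence* is a condition
$$\forall\bar x:\quad \sum_{\bar y}[\beta(\bar x,\bar y)]\equiv\sum_i c_i\,[\alpha_i(\bar x)]\pmod q,$$
where $\beta$ is a quantifier-free $(\bar x\cup\bar y)$-formula, the $\alpha_i$ are quantifier-free $\bar x$-formulae, and $c_i\in\mathbb Z$. It can be expressed without rule 5. A *definition* is a sentence
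$$\forall x\,\bigl(P(x)\leftrightarrow\exists^{r\bmod q}\bar y\,\varphi(x,\bar y)\bigr),$$
where $\varphi$ is any quantifier-free formula. A *normal form* is a conjunction of uniform congruences and definitions.

**Lemma 3.1.** *A nondeterministic polynomial-time procedure turns a sentence $\varphi$ of either logic into normal forms, so that $\varphi$ has a model on a given domain iff some output does. For $\mathrm{UM}^=$ the outputs have no definitions. For $\mathrm{GM}$ their congruences are equality-free, and the width does not increase.*

See the appendix for the proof.

### 3.2 Intuitions behind the proofs

By uniformity, each summand of a congruence depends, apart from 1-types, only on the facts that span one set of elements. Finding a model therefore means choosing one vector for each small set so that the vectors sum to zero. We first relax this to membership in a subgroup, as in the theory of integral designs [10, 21]. We then show that the $r$-element subsets of a domain of size $N$ offer about $N^r$ choices and face only $O(N^{r-1})$ constraints. Random choices therefore solve the original problem with positive probability.

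Definitions are not linear, and we remove them one variable at a time. The number of copies of a pattern at a point is sometimes expressible with fewer variables. In all other cases it can be changed at will, subject only to double counting, by gadgets that are invisible to the rest of the sentence.

## 4 $\mathrm{UM}^=$ is NEXPTIME-complete

Fix a conjunction $\psi$ of uniform congruences. After multiplying them by constants, we may assume that they have a common modulus $q$. Let $k\ge2$ bound the number of variables in each congruence, and put $m:=q\cdot k!$.

### 4.1 Tables and loads

A *frame* consists of a finite set $K$ of *kings*, each with a 1-type, and a set $\Pi$ of 1-types. (Kings play the same role as in [9].) The elements of $\mathbb P:=\Pi\times\mathbb Q$ are *pawns*, and the type of a pawn is its first coordinate. Order $\mathbb P$ lexicographically. *All maps between sets of pawns are required to preserve types.*

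The *shape* of a finite set of pawns is its multiset of types. Two sets of the same shape are related by a unique order-preserving bijection. If $c\subseteq P$ are finite sets of pawns, then $c$ cuts the remaining pawns of each type in $P$ into possibly empty intervals, the *gaps* of $c$ in $P$.

An *instance* is a congruence of $\psi$ with elements of $K\cup\mathbb P$ substituted for $\bar x$. Let $V$ be the group of finitely supported functions from instances to $\mathbb Z_q$. Permutations of $\mathbb P$ act on $V$.

For $v\in V$, let $v(e)$ be the restriction of $v$ to the instances whose set of pawns is $e$. A pawn *occurs* in $v$ if it belongs to some $e$ with $v(e)\neq0$. Let $V(P)$ consist of the vectors in which only pawns from $P$ occur.

Let $f$ be a possibly empty set of at most $k$ pawns. A *table* on $f$ assigns truth values, consistent with the 1-types, to the facts over $K\cup f$ that mention all of $f$.

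Move all summands of each instance to its left side. Each summand is evaluated at a tuple. By uniformity, its value is determined by the table on the set of pawns in that tuple. For a table $t$ on $f$, define its *load* $\lambda(t)\in V(f)$ by adding up, in each instance, the summands whose tuple has exactly the pawns $f$. A structure on $K\cup P$ with tables $t_f$ then satisfies $\psi$ iff
$$\sum_{f\subseteq P,\ |f|\le k}\lambda(t_f)=0. \tag{1}$$

A *repertoire* gives a non-empty set $\mathcal T(f)$ of tables for each $f$. We require it to be invariant under all permutations of $\mathbb P$ and to satisfy $|\mathcal T(\emptyset)|=1$. A *difference on $f$* is a vector $\lambda(t)-\lambda(t')$ with $t,t'\in\mathcal T(f)$.

Let $L_r\le V$ be generated by the differences on sets of size at least $r$. Let $L_r(P)$ be generated by the differences on such subsets of $P$. Thus $L_{k+1}=0$, and each $L_r$ is invariant under permutations.

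### 4.2 Marginals

Using order-preserving bijections, we regard the values $v(e)$ for sets $e$ of one shape as members of one group. Let $c$ be a set of pawns. For each shape of size at most $k$ and each set $I$ of $|c|$ positions, add up $v(e)$ over the sets $e$ of that shape whose elements in the positions $I$ form $c$. The list of these sums is the *marginal* $\partial_cv$. Two facts are immediate.

- **(M1)** One entry of $\partial_cv$ is $v(c)$. Also, $\partial_cv=0$ unless $v(e)\ne0$ for some $e\supseteq c$.
- **(M2)** If a permutation $\sigma$ preserves the order of the pawns occurring in $v$, then $\partial_{\sigma c}\,\sigma v=\partial_cv$.

By (M2), the group $W_r(c):=\{\partial_cv\mid v\in L_r\}$ depends only on the shape of $c$.

Now let $a_1<b_1<\dots<a_s<b_s$, where $a_i$ has the type of $b_i$, and let $c=\{b_1,\dots,b_s\}$. Suppose that no pawn occurring in $v$ lies in any interval $[a_i,b_i)$. Let $\sigma_i$ be the transposition of $a_i$ and $b_i$, and put
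$$\mathrm{Oct}(v):=(1-\sigma_1)\cdots(1-\sigma_s)\,v .$$
A *corner* is a set consisting of one element from each pair $\{a_i,b_i\}$.

- **(M3)** The marginal of $\mathrm{Oct}(v)$ at a corner is $\pm\partial_cv$, with the positive sign at $c$. At every other set of size at most $s$ it is zero.

Indeed, at a corner only one of the $2^s$ translates of $v$ can contribute. Any other set of size at most $s$ misses some pair $\{a_i,b_i\}$, and then the factor $1-\sigma_i$ cancels its marginal by (M2).

The next lemma is a version of the local criteria for linear equations over data [8, 14], and its use of octahedra follows [3, 8]. We prove the form that we need.

**Lemma 4.1.** *We have $v\in L_r$ iff $\partial_cv\in W_r(c)$ for all $c$.*

*Proof.* The condition is necessary, and it is preserved when we subtract elements of $L_r$. Assuming it, we use such subtractions to make the marginals at sets of size $s$ vanish, for $s=0,\dots,k$ in turn. At the end $v=0$, by (M1).

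Suppose that the marginals at sets smaller than $s$ vanish. Let $P$ be the finite set of pawns that now occur in $v$. Fix a shape of size $s$, and let $c=\{b_1<\dots<b_s\}$ be the lexicographically largest set of this shape with $\partial_cv\neq0$.

For a fixed $i$, add up the marginals at all sets of this shape that agree with $c$ outside the $i$-th position. Every entry of this sum is zero or an entry of $\partial_{c\setminus\{b_i\}}v$, so the sum is zero. Hence replacing $b_i$ in its position by some other pawn $a_i\in P$ also gives a non-zero marginal. By maximality, $a_1<b_1<\dots<a_s<b_s$.

Choose $u\in L_r$ with $\partial_cu=\partial_cv$. After applying an order automorphism of $\mathbb P$ that fixes $c$, we may assume that no pawn occurring in $u$ lies in any $[a_i,b_i)$. Subtract $\mathrm{Oct}(u)\in L_r$ from $v$. By (M3), this removes the marginal at $c$. Among the other sets of size at most $s$, it affects only lexicographically smaller subsets of $P$ of the same shape. Thus the process terminates. ∎

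The following is a standard Gröbner argument (cf. [20]).

**Lemma 4.2.** *If $P$ has sufficiently many pawns of each type, then $L_r\cap V(P)=L_r(P)$.*

*Proof.* Order sets first by shape and then lexicographically. Consider pairs $(v,P)$ with $P$ finite and $0\ne v\in L_r\cap V(P)$. For such a pair, let $e$ be the largest set with $v(e)\ne0$. Record its shape, the value $v(e)$, and the sizes of its gaps in $P$.

By Dickson's lemma there are finitely many pairs $(v_i,P_i)$ such that every pair has the shape and value of one of them, and gaps at least as large. Choose finite sets $P_i^+\supseteq P_i$ with $v_i\in L_r(P_i^+)$.

Let $(v,P)$ be a pair in which $P$ has at least $\max_i|P_i^+|$ pawns of each type. For some $i$, an order-preserving injection $P_i\to P$ takes the leading term of $v_i$ to that of $v$. It extends to an injection $P_i^+\to P$, which need not preserve order. Hence the image of $v_i$ lies in $L_r(P)$. Subtract it from $v$ and use induction on $e$. ∎

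### 4.3 Satisfiability of $\psi$ implies existence of a certificate

Choose tables $t^0_f\in\mathcal T(f)$ that correspond to each other under order-preserving bijections. Put
$$z(P):=\sum_{f\subseteq P,\ |f|\le k}\lambda(t_f^0).$$
A *certificate* consists of a frame, a repertoire and a finite set $P$ with at least $k$ pawns of each type, such that $K\cup P\ne\emptyset$ and the following hold.

- **(C1)** If $d$ is a difference on a set $f$ of size $r\geq1$, then $\partial_fd\in W_{r+1}(f)$.
- **(C2)** $z(P)\in L_1$.

Condition (C2) does not depend on the choice of the tables $t^0_f$.

**Lemma 4.3.** *Every model of $\psi$ gives a certificate with fewer than $k$ kings of each 1-type and with $|K\cup P|$ equal to the size of the model.*

*Proof.* Let the kings be the elements whose 1-type has fewer than $k$ realizations. Identify the other elements with a set $P$ of pawns. Let the repertoire consist of all images of the tables of the model. Then (1) gives (C2).

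For (C1) we may assume that $f\subseteq P$. Let $t,t'\in\mathcal T(f)$. By permuting $P$ we obtain two models, with tables $t_g$ and $t_g'$, such that $t_f=t$ and $t'_f=t'$. By (1),
$$\sum_g\bigl(\lambda(t_g)-\lambda(t'_g)\bigr)=0.$$
Apply $\partial_f$. The terms with $g\not\supseteq f$ vanish, and those with $g\supsetneq f$ lie in $W_{r+1}(f)$. ∎

**Lemma 4.4.** *For sets $P$ with $n_\pi\ge k$ pawns of each type $\pi$, condition (C2) depends only on the numbers $n_\pi$ modulo $m$.*

*Proof.* Recall that $\binom xj$ modulo $q$ depends only on $x$ modulo $q\cdot j!$. For $f\supseteq c$, the marginal $\partial_c\lambda(t^0_f)$ depends only on the shape of $c$ and on how many elements $f$ takes from each gap of $c$. Hence $\partial_cz(P)$ is determined by the shape of $c$ and its gap sizes modulo $m$.

It follows from Lemma 4.1 that (C2) is preserved when we decrease the $n_\pi$ by multiples of $m$. Indeed, every subset of the smaller set has a counterpart with congruent gaps in the larger one.

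It remains to reach arbitrarily large congruent sizes. Let $P'$ have sizes $n'_\pi\ge n_\pi$ with $n_\pi'\equiv n_\pi\pmod{m\cdot n_\pi!}$. Add up $z(P^*)\in L_1$ over all $P^*\subseteq P'$ with the shape of $P$. A set $f$ with $j_\pi$ pawns of type $\pi$ is counted
$$\prod_\pi\binom{n'_\pi-j_\pi}{n_\pi-j_\pi}\equiv1\pmod q$$
times. The sum is therefore $z(P')$. ∎

### 4.4 Existence of a certificate implies satisfiability of $\psi$

If $\Pi=\emptyset$, then (C2) is just (1), and the certificate is a model. The following lemma covers the other case.

**Lemma 4.5.** *Fix a certificate with $\Pi\ne\emptyset$, and let $N$ be sufficiently large. Let $P'$ have between $N$ and $2N$ pawns of each type, in numbers congruent modulo $m$ to those of the certificate. Then $\psi$ has a model on $K\cup P'$.*

*Proof.* By Lemmas 4.4 and 4.2, $z(P')\in L_1(P')$. For $1\le r\le k$, put $H_r:=L_r(P')/L_{r+1}(P')$. We claim that every element of $H_r$ has the form
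$$\sum_{f\subseteq P',\ |f|=r}\bigl(\lambda(t_f)-\lambda(t^0_f)\bigr),\qquad t_f\in\mathcal T(f). \tag{2}$$
Given the claim, start with the tables $t^0_f$. For $r=1,\dots,k$ in turn, change the tables on $r$-element sets so that the total load lies in $L_{r+1}(P')$. As $L_{k+1}=0$, we obtain (1).

We prove the claim in three steps. All constants are independent of $N$. For an $r$-element set $f$, let $D_f\le H_r$ be generated by the differences on $f$. These groups generate $H_r$, and their sizes are bounded by a constant $C$.

*Step 1: $\log_2|H_r|=O(N^{r-1})$.* Let $d$ be a difference on $f=\{b_1<\dots<b_r\}$. Choose each $a_i$ just below $b_i$ in $\mathbb P$. By (M1), (M3), (C1) and Lemma 4.1, we have $\mathrm{Oct}(d)\in L_{r+1}$. By invariance under permutations, the same alternating sum lies in $L_{r+1}$ for any distinct pawns $a_i\notin f$ of the right types.

Fix $P_0\subseteq P'$ with $k$ pawns of each type. If $f$ misses $P_0$, take the $a_i$ in $P_0$. By Lemma 4.2 the alternating sum is zero in $H_r$, and this expresses $d$ by differences on sets that meet $P_0$. There are $O(N^{r-1})$ such sets.

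*Step 2: there are $h=\Omega(\sqrt N)$ disjoint families of $r$-element sets, each of which generates $H_r$.* We use a sampling argument (cf. [7]). Form a family $R$ by including each set independently with probability $\rho$. Call $f$ *missed* if
$$D_f\not\subseteq\sum_{g\in R\setminus\{f\}}D_g.$$
This event is independent of whether $f\in R$. The missed members of $R$, added one at a time, generate a strictly increasing chain of subgroups. Hence
$$\rho\sum_f\Pr(f\text{ is missed})\le\log_2|H_r|.$$
By symmetry, sets of the same shape are missed with the same probability. Each shape has $\Omega(N^r)$ sets, so this probability is $O(1/(\rho N))$.

Now partition the $r$-element sets at random into $\ell=\lfloor\sqrt N\rfloor$ classes. Under a suitable coupling, a given class contains $2k+2$ independent samples with $\rho=1/((2k+2)\ell)$. It thus fails to generate a given $D_f$ with probability $O(N^{-k-1})$, and fails to generate $H_r$ with probability $O(1/N)$. Hence in some partition at least $h=\lceil\ell/2\rceil$ classes generate $H_r$.

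*Step 3: random tables reach every value.* We use a character sum, as in the work on additive bases in [1]. Choose the tables in (2) independently and uniformly, and call the sum $Z$. For a character $\chi$ of $H_r$, let $w_i(\chi)$ be the number of sets $f$ in the $i$-th family such that $\chi$ is non-trivial on $D_f$.

The values of $\chi$ are $q$-th roots of unity, and $|\mathcal T(f)|$ is bounded. So there is a constant $\theta<1$ with
$$|\mathbb E\,\chi(Z)|\le\theta^{\,w_1(\chi)+\dots+w_h(\chi)}\le\sum_{i=1}^h\theta^{\,h\,w_i(\chi)} .$$
A character is determined by its restrictions to the groups $D_f$ of any one family. Therefore
$$\sum_{\chi\ne1}|\mathbb E\,\chi(Z)|\le h\Bigl((1+C\theta^h)^{O(N^k)}-1\Bigr)<1$$
for large $N$. By Fourier inversion, $Z$ takes every value with positive probability. ∎

**Theorem 4.6.** *The finite satisfiability problem of $\mathrm{UM}^=$ is NEXPTIME-complete.*

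*Proof.* Hardness is inherited from $\mathrm{FO}^2$ [9]. For the upper bound, guess a normal form $\psi$. By the preceding lemmas, $\psi$ has a model iff it has a certificate with fewer than $k$ kings and fewer than $k+m$ pawns of each type. The number of subsets of $P$ of size at most $k$, and the sizes of tables, loads and marginals, are then exponential in the input.

The repertoire can also be taken to be of exponential size. For one set $f$ of each shape, keep $t^0_f$ and at most $\log_2|V(f)|$ further tables, enough to generate all differences on $f$. Then close under permutations. This leaves all groups $L_r$ unchanged, so we still have a certificate.

Guess such a certificate. Generators of the groups $W_r(c)$ can be listed by inspecting one set of each shape together with its subsets. By Lemma 4.1, checking (C1) and (C2) amounts to solving exponentially many linear systems of exponential size over $\mathbb Z_q$. This takes exponential time. ∎

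## 5 $\mathrm{GM}$ is decidable

Fix a normal form $\psi$ of $\mathrm{GM}$ with vocabulary $\tau$ and width $n\ge3$. Let $q$ be a common multiple of its moduli. We construct finitely many $\mathrm{GM}$-sentences $\psi^*$ of smaller width, such that $\psi$ has a model iff one of them does.

### 5.1 Translating $\psi$ into sentences of smaller width

A *colour* is a 1-type over $\tau$. All maps between coloured sets are required to preserve colours. A *diagram* on a coloured set $E$, where $2\le|E|\le n$, assigns truth values to the $\tau$-facts whose set of elements is exactly $E$. Every map from $E$ into a model, injective or not, induces a diagram on $E$. We call such a diagram *available* in the model.

Each $\psi^*$ depends on a choice of the following data:

- a set $\mathcal C$ of colours;
- a set $\mathcal D$ of diagrams on $\mathcal C$-coloured sets, closed under bijections;
- a *default* diagram in $\mathcal D$ on every such set, with every bijection taking defaults to defaults.

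A *pattern* $F$ is a hypergraph on $n$ vertices coloured from $\mathcal C$. Each edge has at least two vertices and carries a non-default diagram from $\mathcal D$. We fix one pattern from each isomorphism class.

Let $\hom_{F,v}(a)$ count the maps from the vertices of $F$ into a model that send $v$ to $a$ and induce the prescribed diagram on every edge. Let $\mathrm{inj}_{F,v}(a)$ count the injective ones. Write $o(v)$ for the orbit of $v$ under the automorphisms of $F$. Then
$$N_{F,v}(a):=\mathrm{inj}_{F,v}(a)/|\mathrm{Aut}(F,v)|$$
is the number of copies of $F$ in which $a$ occupies a position in $o(v)$. If $N_F$ is the total number of copies, then
$$\sum_aN_{F,v}(a)=|o(v)|\,N_F. \tag{3}$$

A pattern *splits* if deleting some vertex from the vertex set and from all edges leaves a disconnected hypergraph. As $n\ge3$, a pattern that does not split is connected. A vertex is *private* if it lies in exactly one edge. The pair $(F,v)$ is *reducible* if $F$ splits or has a private vertex other than $v$.

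An integer-valued function of one element is *narrow* if its residues, for every modulus, are effectively definable by $\mathrm{GM}$-formulae of width less than $n$. Narrow functions are closed under integer linear combinations and exact division by constants.

**Lemma 5.1.**

(a) *The function $\hom_{F,v}-\mathrm{inj}_{F,v}$ is narrow.*

(b) *If $(F,v)$ is reducible, then $N_{F,v}$ is narrow.*

(c) *In models whose colours are in $\mathcal C$ and whose diagrams on sets of distinct elements are in $\mathcal D$, the count in each definition of $\psi$ is a fixed integer combination of narrow functions and functions $N_{F,v}$.*

*Proof.* (a) Classify the non-injective maps by the vertices they identify. Each class is counted by a quantifier-free formula with fewer than $n$ variables.

(b) It suffices to treat $\hom_{F,v}$. Suppose that deleting $u$ disconnects $F$, and let $Y$ be a resulting component that does not contain $v$. The number $g$ of ways to map $Y$ is a function of the image of $u$, and involves fewer than $n$ variables. For each residue $i$, count the maps of the vertices outside $Y$ that satisfy the remaining edges and $g\equiv i$. Multiply this count by $i$ and sum over $i$. This gives the residue of $\hom_{F,v}$.

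If instead $u\ne v$ lies in a single edge $E$, argue in the same way with $Y=\{u\}$. Now $g$ is a function of the images of $E\setminus\{u\}$, and the condition $g\equiv i$ is expressed by rule 3.

(c) Definitions with fewer than $n$ variables, and tuples with repetitions, give narrow functions. On tuples of $n$ distinct elements, the truth value of a quantifier-free formula is a sum of products of indicators, one for the colour of each element and one for the diagram on each subset. Replace the indicator of each default by one minus the sum of the indicators of the other diagrams in $\mathcal D$. Expanding and summing over the tuples gives a combination of the functions $\mathrm{inj}_{F,v}$. ∎

Using fresh unary predicates, let every element *declare* a value $d_{F,v}(x)\in\mathbb Z_q$ for each pattern $F$ and orbit $o(v)$. Choose also a residue $\gamma_F\in\mathbb Z_q$ for each pattern. The sentence $\psi^*$ states the following, with the congruences in (iv)–(vi) taken modulo $q$.

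- (i) The uniform congruences of $\psi$ hold.
- (ii) The realized colours are exactly $\mathcal C$, and the available diagrams are exactly $\mathcal D$.
- (iii) The definitions of $\psi$ hold when rewritten by Lemma 5.1(c), with $d_{F,v}$ in place of $N_{F,v}$.
- (iv) If $(F,v)$ is reducible, then $d_{F,v}(x)\equiv N_{F,v}(x)$ for all $x$. If $x$ and $v$ have different colours, then $d_{F,v}(x)=0$.
- (v) $\sum_xd_{F,v}(x)\equiv|o(v)|\,\gamma_F$ for all $F$ and $v$.
- (vi) $N_F\equiv\gamma_F$ whenever some pair $(F,v)$ is reducible.

By Lemma 5.1 and (3), this is a $\mathrm{GM}$-sentence of width less than $n$.

Every model of $\psi$ expands to a model of some $\psi^*$. Indeed, take its colours and available diagrams, and declare the true counts. To obtain defaults, fix one representative of each colour and use the diagrams induced by mapping every point to its representative.

### 5.2 Satisfiability of $\psi^*$ implies satisfiability of $\psi$

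Let $\mathfrak B\models\psi^*$, with domain $B$. Let $Q$ be a common multiple of $q\cdot n!$ and all moduli of $\psi^*$. We build a model $\mathfrak B'$ in which all declarations are true.

**Gadgets.** Let $F$ be a pattern that does not split and has at most one private vertex. A *cube* for a vertex $v$ is a copy of the set of $\mathbb Z_Q$-vectors with one coordinate for each edge containing $v$. Its *origin* is the zero vector. (Coordinates indexed by edges are familiar from [4]; see [5] for a related use in isolating subgraph counts.)

An *$F$-gadget* consists of one cube for each non-private vertex, $Q$ cubes for the private vertex if there is one, and a copy of $B$. The elements of this copy are *spectators*.

Every element of a gadget has a *base* in $B$. The base of a spectator is its original. All elements of a cube for $v$ have one common base, which we may choose among the elements with the colour of $v$. Thus the number of elements of a gadget with a given base is $1$ modulo $Q$.

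We choose a finite collection of gadgets so that, for every irreducible $(F,v)$ and every $b\in B$, the number of cubes with base $b$ for vertices in $o(v)$ is congruent modulo $q$ to
$$\varepsilon_{F,v}(b):=d_{F,v}(b)-N_{F,v}(b).$$
To see that this is possible, note that $\varepsilon_{F,v}$ vanishes outside the colour of $v$. By (3) and (v), its values sum to $|o(v)|(\gamma_F-N_F)$. If $F$ has no private vertex, take a large number $j\equiv\gamma_F-N_F\pmod q$ of $F$-gadgets, and distribute the $j|o(v)|$ cubes of each orbit accordingly. If $F$ has a private vertex $v$, then only $(F,v)$ is irreducible. By (vi) the sum is zero, so we can distribute its $jQ$ cubes for any large $j$.

**The domain.** Form a bipartite multigraph between $B$ and the gadgets. It has an edge for each element of each gadget, joining the gadget to the base of that element. This multigraph has an $M$-sheeted cover with no cycles of length at most $2n$, for some $M\equiv1\pmod Q$.

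Indeed, label the edges by distinct generators of a free group. Free groups are residually finite $p$-groups for every prime $p$ [19]. Choose $p\nmid Q$, and a homomorphism to a finite $p$-group $G$ that kills no non-trivial word of length at most $2n$. After adding a cyclic $p$-group as a direct factor, we have $|G|\equiv1\pmod Q$. Replace each vertex by a copy of $G$, and each edge by the matching given by multiplication with its label.

Let $B'$ be the set of vertices above $B$, and let $\mathrm b:B'\to B$ be the covering map. Each vertex above a gadget identifies a copy of that gadget with a subset of $B'$, on which $\mathrm b$ is the base map. From now on, gadgets are these subsets. Two of them share at most one element.

**The relations.** For every set $S$ of at least two vertices of a pattern, fix a map $h_S^0:S\to B$ inducing the default. If $S$ is an edge, fix also $h^1_S:S\to B$ inducing its diagram. These maps exist by (ii).

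For a tuple $\bar a$ over $B'$, define a tuple $\mathrm{pr}(\bar a)$ over $B$ as follows. Suppose that $\bar a$ lies within a gadget, and let $S$ be the set of vertices whose cubes it meets. If $|S|\ge2$, send each spectator to its base, and each element of a cube for $v$ to $h(v)$, where
$$h=\begin{cases}h^1_S&\text{if $S$ is an edge and all cube elements of $\bar a$ have $S$-coordinate }0,\\ h_S^0&\text{otherwise.}\end{cases}$$
In all other cases put $\mathrm{pr}(\bar a):=\mathrm b(\bar a)$. The image of an entry depends only on that entry and on the *set* of entries of $\bar a$.

Let $R(\bar a)$ hold in $\mathfrak B'$ iff $R(\mathrm{pr}(\bar a))$ holds in $\mathfrak B$. Every element then has the colour and the declarations of its base, and $\mathrm{pr}$ preserves colours. In the next two lemmas, congruences are modulo $Q$.

**Lemma 5.2.** *For every $g:B^{r+1}\to\mathbb Z$ and $\bar a\in(B')^r$,*
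$$\sum_{y\in B'}g(\mathrm{pr}(\bar a,y))\equiv\sum_{b\in B}g(\mathrm{pr}(\bar a),b).$$

*Proof.* Write $g^+(\cdot):=\sum_bg(\cdot,b)$. First let $y$ range over a gadget $\Gamma$ that contains $\bar a$. The spectators contribute exactly $g^+(\mathrm{pr}(\bar a))$.

The cubes for any vertex $v$ contribute zero. Indeed, the set $S$ for $(\bar a,y)$ is the same for all their elements $y$. If $|S|=1$, the summand is constant on each cube. Otherwise it depends at most on the $S$-coordinate of $y$. We then get a factor $Q$ from another coordinate or, if $v$ is private, from the $Q$ cubes.

Now compare the sum over $B'$ with the sum of $g(\mathrm b(\bar a),\mathrm b(y))$. The fibres of $\mathrm b$ have size $1$ modulo $Q$, both in $B'$ and in each gadget. Hence the sum over $B'$ is congruent to
$$g^+(\mathrm b(\bar a))+\sum_{\Gamma\supseteq\bar a}\bigl(g^+(\mathrm{pr}(\bar a))-g^+(\mathrm b(\bar a))\bigr).$$
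Either $\mathrm{pr}(\bar a)=\mathrm b(\bar a)$, or exactly one gadget contains $\bar a$. In both cases we obtain $g^+(\mathrm{pr}(\bar a))$. ∎

Next let $s\le n$. For every non-empty $I\subseteq\{1,\dots,s\}$, let $g_I:B^I\to\mathbb Z$ be a function. Put
$$T(b):=\sum_{\bar x\in B^s,\ x_1=b}\ \prod_Ig_I(\bar x_I),\qquad T'(a):=\sum_{\bar x\in (B')^s,\ x_1=a}\ \prod_Ig_I(\mathrm{pr}(\bar x_I)).$$
A *full box at $a$* is a set $\{a\}\times C_2\times\dots\times C_n$, where $C_1\ni a$ and $C_2,\dots,C_n$ are cubes of one gadget for $n$ different vertices.

**Lemma 5.3.** *If $s<n$, then $T'(a)\equiv T(\mathrm b(a))$. If $s=n$, then $T'(a)-T(\mathrm b(a))$ is congruent to the sum of $\prod_Ig_I(\mathrm{pr}(\bar x_I))$ over all full boxes at $a$.*

*Proof.* Write
$$g_I(\mathrm{pr}(\bar x_I))=g_I(\mathrm b(\bar x_I))+\sum_\Gamma\Delta_{I,\Gamma},$$
where $\Delta_{I,\Gamma}$ is the difference of the two values of $g_I$ if $\bar x_I$ lies in $\Gamma$, and zero otherwise. Expand the product. The term without $\Delta$-factors sums to $M^{s-1}T(\mathrm b(a))\equiv T(\mathrm b(a))$.

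Consider another term, and fix an assignment at which it is non-zero. Say that a gadget *uses* the variables of its $\Delta$-factors in this term. Call a variable *pinned* if it is $x_1$ or is used by two gadgets. A pinned variable has the same value wherever the term is non-zero.

Join each gadget of the term to the values of the variables it uses. This graph has at most $n$ vertices in $B'$, so it is a forest by the choice of the cover. Root each tree at a vertex in $B'$, choosing $a$ when possible. Let $\Gamma$ be a gadget of maximal depth, with pattern $F$. All pinned variables used by $\Gamma$ have the same value, namely the parent of $\Gamma$. If there are such variables and this value lies in a cube of $\Gamma$, let $v_0$ be the vertex of that cube. Otherwise omit $v_0$ in what follows.

Sum the term over the unpinned variables used by $\Gamma$, keeping all others fixed. Divide this sum into parts by confining each summed variable to one cube or one spectator. Within a part, all bases are constant. Let $U$ be the set of vertices whose cubes receive a summed variable. If $U=\emptyset$, the $\Delta$-factors of $\Gamma$ vanish.

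Suppose that the sum over a part is non-zero modulo $Q$. Then the summand depends on every coordinate of every summed variable in a cube. Hence every edge that meets $U$ is contained in $U\cup\{v_0\}$. Since $F$ is connected and does not split, $U\cup\{v_0\}$ contains all $n$ vertices. But $|U|\le s-1$. Thus $s=n$, the gadget $\Gamma$ uses all variables, and the part is a full box at $a$. No other gadget occurs in the term, since it could use only $x_1$.

This proves the first assertion. For the second, note that on a full box in $\Gamma$, a term in which $\Gamma$ does not use all variables is independent of some summed coordinate. It thus sums to zero over the box. Adding these terms back restores the whole product. ∎

We can now verify that $\mathfrak B'\models\psi$. Call an $X$-formula *stable* if it holds at $\bar a$ in $\mathfrak B'$ exactly when it holds at $\mathrm{pr}(\bar a)$ in $\mathfrak B$.

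Atoms are stable. So are the quantifier-free, equality-free $X$-formulae over $\tau$, since $\mathrm{pr}$ preserves colours. Applying Lemma 5.2 once for each bound variable shows that (i) holds in $\mathfrak B'$. It also shows that the formulae introduced by rule 3 in Lemma 5.1(b) are stable.

Consider an application of rule 5 to stable formulae, with fewer than $n$ variables and a modulus dividing $Q$. Expand the Boolean combination as an integer combination of products, and remove equalities by identifying variables. Lemma 5.3 shows that the count at $a$ agrees modulo $Q$ with the count at $\mathrm b(a)$. The resulting formula is therefore stable. By induction, (iii) and (iv) hold in $\mathfrak B'$. In particular, the declarations for reducible pairs are true.

Let $(F,v)$ be irreducible, and apply Lemma 5.3 to $\hom_{F,v}$. Here $g_I$ tests the colour if $I$ is a singleton, tests the diagram if $I$ is an edge of $F$, and equals $1$ otherwise. A full box in an $F'$-gadget identifies the vertices of $F$ with those of $F'$. The sum over the box factorizes, because different edges use different coordinates. Modulo $Q$, the factors are as follows.

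- A singleton gives $1$ if the colours agree, and $0$ otherwise.
- A larger set $I$ that is not an edge of $F'$ gives $g_I(h_I^0)$. This is $1$ if $I$ is not an edge of $F$, and $0$ otherwise.
- An edge $E$ of $F'$ gives $0$ if $a$ has a non-zero $E$-coordinate. Otherwise it gives $g_E(h_E^1)-g_E(h^0_E)$. This is $1$ if $E$ is an edge of $F$ with the same diagram, and $0$ otherwise.

So the box contributes $1$ if $a$ is the origin of its cube and the identification is an isomorphism, and $0$ otherwise. In the first case no vertex other than $v$ is private, so each isomorphism corresponds to exactly one box.

Consequently, $\hom_{F,v}(a)$ in $\mathfrak B'$ exceeds $\hom_{F,v}(\mathrm b(a))$ in $\mathfrak B$, modulo $Q$, by $|\mathrm{Aut}(F,v)|$ for each cube for $o(v)$ with origin $a$. The number of these cubes is $\varepsilon_{F,v}(\mathrm b(a))$ modulo $q$. The numbers of non-injective maps agree modulo $Q$, since they involve fewer variables. As $q\,|\mathrm{Aut}(F,v)|$ divides $Q$, we obtain
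$$N^{\mathfrak B'}_{F,v}(a)\equiv N^{\mathfrak B}_{F,v}(\mathrm b(a))+\varepsilon_{F,v}(\mathrm b(a))\equiv d_{F,v}(a)\pmod q .$$

Thus all declarations are true in $\mathfrak B'$. Every diagram realized in $\mathfrak B'$ is available in $\mathfrak B$, so Lemma 5.1(c) applies, and (iii) yields the definitions of $\psi$. Hence $\mathfrak B'\models\psi$.

**Theorem 5.4.** *The finite satisfiability problem of $\mathrm{GM}$ is decidable.*

*Proof.* Apply Lemma 3.1 and the above translation alternately, until only normal forms of width at most two remain. Every quantifier-free formula in $x,y$ is an $\{x,y\}$-formula of $\mathrm{UM}^=$. So these normal forms are expressible in $\mathrm{UM}^=$, and Theorem 4.6 applies. ∎

## 6 Undecidable extensions

We use the undecidability of the word problem for finite semigroups [11]. After subwords are abbreviated by new generators, it reads as follows. Given finitely many equations $ab=c$ between generators, and two generators $g,h$, it is undecidable whether some finite semigroup satisfies the equations and $g\ne h$.

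**Theorem 6.1.** *Fix $q\geq2$. Finite satisfiability is undecidable for equality-free $\mathrm{FO}^2$ extended by the binary formulae*
$$\exists^{r\bmod q}z\,\bigl(R(x,z)\wedge S(z,y)\bigr).$$

*Proof.* Take a binary symbol $R_a$ for each generator. For each equation $ab=c$, state that the number of $z$ with $R_a(x,z)\wedge R_b(z,y)$ is congruent to $[R_c(x,y)]$ for all $x,y$. State also that $R_g$ and $R_h$ differ.

In a model, the adjacency matrices generate a finite semigroup over $\mathbb Z_q$ of the required kind. Conversely, given such a semigroup, adjoin an identity and let $R_a(x,y)$ mean $xa=y$. ∎

For $S\subseteq\mathbb N$, let $\exists^Sz\,\varphi$ say that the number of witnesses belongs to $S$. Call $S$ *periodic* if it is a union of residue classes of some modulus, and *ultimately periodic* if it differs finitely from a periodic set.

**Theorem 6.2.** *Let $S$ be ultimately periodic, and replace the quantifiers of rule 3 of $\mathrm{UM}^=$ by $\exists^Sz$. The resulting finite satisfiability problem is decidable iff $S$ is periodic.*

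*Proof.* If $S$ is periodic, Theorem 4.6 applies. Otherwise let $q$ be an eventual period, and let $s$ be the largest number such that exactly one of $s$ and $s+q$ is in $S$. Using equality, require unary predicates $C\subseteq D$ to have sizes $s$ and $s+q$. Then
$$\exists^Sz\,\bigl((\varphi\wedge\neg D(z))\vee C(z)\bigr)\ \leftrightarrow\ \exists^Sz\,\bigl(\varphi\vee D(z)\bigr)$$
holds iff $\varphi$ has a witness outside $D$. We can thus quantify over the complement of $D$ while leaving two variables free. Relativize all quantifiers below to this complement.

For each generator $a$, state that $R_a(x,y)$ is equivalent both to $\exists z\,R'_a(x,y,z)$ and to $\forall z\,R_a'(x,y,z)$. For each equation $ab=c$, state
$$\forall x\forall y\,\bigl(R_c(x,y)\leftrightarrow\exists z\,(R'_a(x,z,y)\wedge R'_b(z,y,x))\bigr).$$
These sentences say that $R_c$ is the composition of $R_a$ and $R_b$. Conclude as in Theorem 6.1, with binary relations in place of matrices. ∎

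## 7 Expressivity

The *spectrum* of a sentence is the set of sizes of its models. For $\mathrm{UM}^=$, the only obstructions to large models are congruences.

**Corollary 7.1.** *The spectrum of every $\mathrm{UM}^=$-sentence is ultimately periodic.*

*Proof.* It suffices to consider a normal form. Its models without pawns have bounded size. By Lemmas 4.3 and 4.5, a model of size $s$ with a pawn gives models of all sufficiently large sizes congruent to $s$ modulo $m$. ∎

For a single prime modulus, rule 5 captures unrestricted nesting.

**Proposition 7.2.** *Let $p$ be prime. Let $\theta(x)$ be built from atoms and equalities by Boolean connectives and quantifiers modulo $p$, with no restrictions on its subformulae. Then $\theta$ is effectively equivalent to an $\{x\}$-formula of $\mathrm{GM}$.*

*Proof.* By induction, the truth value of each subformula is, modulo $p$, an integer combination of counts $\sum_{\bar y}[\varphi]$ with $\varphi$ quantifier-free. Such combinations are closed under products, after renaming bound variables. For quantifiers, use $[N\equiv r]\equiv1-(N-r)^{p-1}\pmod p$. At the top level only $x$ is free, so rule 5 expresses the residue of each count. ∎

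In particular, finite satisfiability of $\mathrm{UF}_1$ remains decidable when arbitrary formulae of this kind are substituted for its unary atoms. Different substituted formulae may use different primes.

## 8 Conclusion

Existential quantifiers in $\mathrm{UF}_1$ need both uniformity and one-dimensionality. We have shown that, over finite models, modulo quantifiers need only one of them. When the uniform formulae are equality-free, the choice can be made separately for each quantifier of a sentence.

Two questions remain open. The first is whether $\mathrm{GM}$ stays decidable when rule 4 is added. Equality can force a relation to be a tournament, and then the invariant defaults of Section 5 are no longer available on distinct elements. The second is whether $\mathrm{GM}$ has an elementary decision procedure.

## Appendix A. Translation into normal form

*Proof of Lemma 3.1.* If $\alpha$ is a quantifier-free $\bar x$-formula, then $\forall\bar x\,\alpha$ is equivalent to the uniform congruence $0\equiv[\neg\alpha]\pmod 2$. We temporarily allow nullary symbols. Repeatedly replace an innermost quantified $\bar x$-formula, with quantifier-free part $\beta(\bar x,\bar y)$, as follows.

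*Rule 5.* Replace the formula by a fresh unary atom, and add the corresponding definition.

*Rule 3.* For the quantifier $\exists^{r\bmod q}\bar y$, take fresh symbols $R_i(\bar x)$ for $0\le i\le\log_2q$. Add the congruence
$$\sum_{\bar y}[\beta]\equiv\sum_i2^i[R_i(\bar x)]\pmod q,$$
and a universal condition saying that the number on the right is less than $q$. Replace the formula by the statement that this number is $r$. Both comparisons are quantifier-free $\bar x$-formulae of polynomial size.

*Rule 2.* Replace the formula by a fresh atom $R(\bar x)$, and take a fresh symbol $W(\bar x,\bar y)$. Add
$$\forall\bar x\bar y\,(\beta\to R(\bar x)),\qquad\forall\bar x\bar y\,(W(\bar x,\bar y)\to\beta),\qquad\sum_{\bar y}[W(\bar x,\bar y)]\equiv[R(\bar x)]\pmod2 .$$
The first condition is uniform because $|\bar x|\le1$. Together the three force $R(\bar x)\leftrightarrow\exists\bar y\,\beta$. They can be satisfied by letting $W$ select one witness whenever there is one.

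At the end, the original sentence has become a Boolean combination of nullary symbols. Guess the values of all nullary symbols and substitute them. Output the added conditions if the Boolean combination is true, and an unsatisfiable congruence otherwise. ∎
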